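# The Number of Orderings Needed for a Lexicographic (1 − ε)-Approximation of the Multiple Knapsack Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**—A lexicographic packing for the multiple knapsack problem fills the knapsacks greedily, from the smallest to the largest, following a given ordering of the items. Two orderings that ignore the sizes of the knapsacks are known to guarantee half of the optimum. We show that every ratio below 1 can be reached in this way. For each set of items, each $m$, and $0<\varepsilon\le1/2$, there are $(m/\varepsilon)^{O(\varepsilon^{-1}\log^2(1/\varepsilon))}$ orderings such that, for any collection of at most $m$ knapsacks, one of them yields a $(1-\varepsilon)$-approximate packing. This bound is independent of the number of items and of the numerical data. For fixed $\varepsilon$, the orderings are constructed in polynomial time. Conversely, $(\varepsilon m)^{\Omega(1/\varepsilon)}$ orderings are necessary in the worst case when $\varepsilon\le1/320$ and $m\ge1/\varepsilon$. Every fixed ratio above $1/(2-\ln2)\approx0.765$ already requires $m^{\Omega(1)}$ orderings.

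**Keywords:** *multiple knapsack problem, lexicographic ordering, unknown capacities, approximation scheme, lower bound*

## INTRODUCTION

In the Multiple Knapsack Problem (MKP), there are $n$ indivisible items, each with a size and a utility, and $m$ knapsacks of given sizes. The task is to load the knapsacks so that the total utility is as large as possible. Chekuri and Khanna [2] found a polynomial time approximation scheme for MKP, and Jansen [3] reduced the running time to $2^{O(\varepsilon^{-1}\log^4(1/\varepsilon))}+\mathrm{poly}(n)$.

Khutoretskii, Bredikhin, and Zamyatin [1] studied a much simpler family of algorithms, the *lexicographic packings*. The knapsacks are taken in nondecreasing order of size. Each of them runs through an ordering of the items and accepts every unplaced item for which it has room. By [1, Corollary 5], half of the optimum is guaranteed by the better of two orderings: by utility and by efficiency (the utility per unit of size). The authors of [1] also recommend running several algorithms and keeping the best result.

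Unlike the approximation schemes, these two orderings use no information about the knapsacks. They are priority lists, which can be fixed for a set of jobs before the available processor time is known. This raises the question of how far the method of [1] can go. Can more lists bring the ratio close to 1 for all knapsack sizes at once, and how many lists are needed?

The closest earlier result concerns one knapsack. Disser, Klimm, Megow, and Stiller [4] constructed a single ordering that is 0.5-approximate for every capacity, and proved that one ordering cannot guarantee more. The choice of several policies before the data are revealed is studied in robust optimization as $K$-adaptability [5]. Greedy algorithms whose decisions are guided by advice are considered in [6]; in our setting only the ordering can be chosen, and an item that fits must be accepted. For arbitrary $m$, we know of no earlier guarantee above 0.5 for a number of orderings bounded in terms of $m$ alone.

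The purpose of this article is to answer the question above. Let $k(m,\varepsilon)$ be the number of orderings, independent of the knapsack sizes, needed in the worst case to guarantee the ratio $1-\varepsilon$ for at most $m$ knapsacks. We prove that

$$m^{\Omega(1/\varepsilon)}\le k(m,\varepsilon)\le m^{O(\log^2(1/\varepsilon)/\varepsilon)}\qquad\text{for }\varepsilon\le1/320,\quad m\ge\varepsilon^{-2}.$$

The upper bound (Theorem 2) is constructive, and no knapsack is overloaded. The lower bound (Theorem 3) holds even if the knapsack for each item is chosen with full knowledge of the problem. Theorem 4 shows that a number of orderings bounded independently of $m$, as in [1], cannot guarantee a ratio above $1/(2-\ln2)$.

The main step is Theorem 1. After the items are rounded, it replaces the continuum of possible knapsack sizes by a short list of standard collections. The sizes cannot simply be rounded to a grid, because an arbitrarily small decrease may exclude a valuable item. Instead, we pass subsets of items along a chain of knapsacks until each load lies below a short integer combination of item sizes.

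Several known ideas are used. These are linear grouping [7], the enumeration of utility classes from [2], and the emptying and geometric grouping of knapsacks from [8]. Lemma 2 is an approximate version of the standard argument with maximal dissociated sets; related sparsification arguments appear in [9, 10]. The selection in Lemma 3 is the moving-knife procedure [11]. From [4] we take the idea of building an ordering from small items to large ones, and the use of almost equal sizes in lower bounds.

## 1. FORMALIZATION OF THE PROBLEM

Let $B$ be a finite set of items with rational sizes $q(b)>0$ and utilities $v(b)>0$. A function on items is extended to sets by summation. A *profile* $Q$ is a finite multiset of knapsack sizes, and $\mathrm{Opt}(Q)$ is the optimal value of MKP for $B$ and $Q$. We write $\mathrm{Opt}_S(Q)$ when only the items of $S$ are available. The relation $P\preceq Q$ means that the members of $P$ can be matched with distinct members of $Q$ that are at least as large.

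Given an ordering $\pi$ of $B$, let $G(\pi,Q)$ be the utility obtained as follows.

**Algorithm GI**

Input: a profile $Q$, an ordering $\pi$;

Output: an admissible placement;

Begin

  number the knapsacks in nondecreasing order of size;

  **for** each $b\in B$ in the order $\pi$ **do** place $b$ in the first knapsack with enough free space, if there is one

End.

The decision for a pair (knapsack, item) depends only on the earlier pairs with the same knapsack or the same item. Hence the result is the same as in the knapsack-by-knapsack description of [1]. The running time is $O(mn)$ after sorting.

We define $k(m,\varepsilon)$ as the least $k$ such that every $B$ has a family $\Pi$ of at most $k$ orderings with

$$\max_{\pi\in\Pi}G(\pi,Q)\ge(1-\varepsilon)\,\mathrm{Opt}(Q)\qquad\text{for all }Q\text{ with }|Q|\le m.\tag{1}$$

The family may depend on $B$, $m$, and $\varepsilon$, but not on $Q$.

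A *plan* $T$ is a possibly empty sequence of disjoint nonempty sets $T_1,\dots,T_r$ of items with $q(T_1)\le\dots\le q(T_r)$. Their union is also denoted by $T$. The plan *fits* $Q$ if $\{q(T_1),\dots,q(T_r)\}\preceq Q$. An ordering *starts with* $T$ if it lists first $T_1$, then $T_2$, and so on.

**Lemma 1.** *Let a plan $T$ fit $Q$. Suppose that $\pi$ starts with $T$ after the deletion of some items that are too large for every knapsack. Then Algorithm GI places all items of $T$.*

*Proof.* The knapsack with number $a_i=|Q|-r+i$ has size at least $q(T_i)$. Suppose that the items of $T_1,\dots,T_{i-1}$ went to knapsacks with numbers less than $a_i$. While $T_i$ is scanned, knapsack $a_i$ contains only items of $T_i$ and so has room for the next one. Thus all of $T_i$ goes to knapsacks with numbers at most $a_i$, and the assertion follows by induction. □

In Sections 2–4, $K\ge8$ is an integer divisible by 4, and $d=\lceil\log_2(4K)\rceil$. All constants in $O(\cdot)$ are absolute.

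## 2. EXCHANGES BETWEEN KNAPSACKS

For a set $D$ of items, let $\mathrm{gap}(D)$ be the minimum of $|q(D')-q(D'')|$ over distinct subsets $D',D''\subseteq D$, with $\mathrm{gap}(\varnothing)=\infty$. Put

$$\delta(X)=\max\{\mathrm{gap}(D)\mid D\subseteq X,\ |D|=d\},$$

and $\delta(X)=0$ if $|X|<d$. We show that $q(X)$ has a short description with error at most $\delta(X)$, and that the same amount of space can be freed cheaply.

For a finite set $\Sigma$ of sizes, let $\Lambda(\Sigma,\nu)$ be the set of sums of at most $2d$ terms $zs$, where $s\in\Sigma$ and $z$ is an integer with $|z|\le\nu$. Then

$$|\Lambda(\Sigma,\nu)|\le(2\nu|\Sigma|+1)^{2d}.\tag{2}$$

**Lemma 2.** *If $|X|\le\nu$ and the sizes of the items of $X$ belong to $\Sigma$, then there is $\beta(X)\in\Lambda(\Sigma,\nu)$ such that $q(X)-\delta(X)\le\beta(X)\le q(X)$.*

*Proof.* Put $\delta=\delta(X)$, and take an inclusion-maximal $E\subseteq X$ with $\mathrm{gap}(E)>\delta$. By the definition of $\delta$, we have $|E|<d$.

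If $b\in X\setminus E$, then two distinct subsets of $E\cup\{b\}$ differ in size by at most $\delta$. Exactly one of them contains $b$, since $\mathrm{gap}(E)>\delta$. Hence $q(b)$ is within $\delta$ of a combination of the sizes $q(e)$, $e\in E$, with coefficients in $\{-1,0,1\}$. This is also true for $b\in E$. Summation gives

$$q(X)=\sum_{e\in E}z_eq(e)+\xi,\qquad z_e\in\mathbb Z,\quad|z_e|\le\nu,\quad|\xi|\le\nu\delta.$$

If $\delta=0$, take $\beta(X)=q(X)$. Otherwise take $\beta(X)=\sum z_eq(e)+\lfloor\xi/\delta\rfloor\delta$. This number belongs to $\Lambda(\Sigma,\nu)$, because $\delta$ itself is a combination of $d$ sizes with coefficients in $\{-1,0,1\}$. □

**Lemma 3.** *Let $X_1,\dots,X_M$ be disjoint sets of items, where $M\le3K$. One can discard at most $d$ items, all from one set, and regroup the others into sets $X'_1,\dots,X'_M$ with*

$$q(X'_i)\le q(X_i)-\delta(X_i).$$

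*Each $X'_i$ is contained in the union of at most two original sets.*

*Proof.* The sets with $\delta(X_i)=0$ are left unchanged. In each other set choose $D_i$ with $|D_i|=d$ and $\mathrm{gap}(D_i)=\delta(X_i)$. Since $2^d>M$, this set has subsets of sizes $0=x_{i,0}<x_{i,1}<\dots<x_{i,M}$. Consecutive sizes differ by at least $\delta(X_i)$.

For $j=1,2,\dots$, let $i_j$ minimize $x_{i,j}$ among those of these indices that have not yet been chosen. Let $Y_j\subseteq D_{i_j}$ have size $x_{i_j,j}$, and put $Y_0=\varnothing$. For $j\ge2$, the index $i_j$ was available at step $j-1$. Therefore, for all $j\ge1$,

$$q(Y_{j-1})\le x_{i_j,j-1}\le q(Y_j)-\delta(X_{i_j}).$$

Replace $Y_j$ by $Y_{j-1}$ in $X_{i_j}$ for every $j$, and discard the last of the sets $Y_j$. Lemma 3 is proved. □

Together, Lemmas 2 and 3 give

$$q(X'_i)\le\beta(X_i)\le q(X_i).\tag{3}$$

Thus, after the exchange, the space occupied by $X_i$ can be reduced to $\beta(X_i)$.

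## 3. ROUNDING THE SIZES OF KNAPSACKS

Let $\tau>0$. Call a set $S$ of items *regular* if the following hold:

(a) $v(S)\le2\tau$, and $v(b)>\tau/(Km)$ for all $b\in S$;

(b) for each $w>0$, the items with utilities in $(w/K^2,w]$ have at most $K^3$ distinct sizes.

By (a), $|S|\le\nu$, where $\nu=2Km$.

**Theorem 1.** *For every regular $S$ there is a family $\mathcal P(S)$ of $(Km)^{O(K\log^2K)}$ profiles with the following property. If $|Q|\le m$ and all of $S$ can be placed in $Q$, then some $P\in\mathcal P(S)$ satisfies*

$$P\preceq Q,\qquad\mathrm{Opt}_S(P)\ge v(S)-33\tau/K.$$

*For fixed $K$, the family can be listed in time polynomial in $m$ and the length of the input.*

*Proof.* Fix a placement of $S$ in $Q$. Remove the empty knapsacks, reduce each other knapsack to its load, and number the loads so that $y_1\ge y_2\ge\cdots$. We divide the knapsacks into three groups, reduce the sizes in each group, and count the possible results.

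**1. Division into groups.** Split the sequence into blocks of $K$ consecutive knapsacks; the last block may be incomplete. In each complete block, empty the five knapsacks of least utility and call them *spare*. The loss is at most $5v(S)/K\le10\tau/K$.

A knapsack that is not spare is *leading* if it lies in the first block or its utility exceeds $\tau/K$. There are at most $3K$ leading knapsacks. If every knapsack is spare or leading, go to step 4. Otherwise put $\lambda=y_K$ and treat each remaining knapsack $i$ as follows.

If $y_i<\lambda/(2m)$, move its contents to the fifth spare knapsack of the first block. That knapsack receives at most $\lambda/2$ in total.

Otherwise, call an item of knapsack $i$ small if its size is at most $y_i/K$. If the small items have total size at least $y_i/K$, remove a portion of them with total size in $[y_i/K,2y_i/K]$, and call the knapsack *coarse*. If their total size is less than $y_i/K$, remove all of them as one portion, and call the knapsack *fine*. A fine knapsack retains fewer than $K$ items.

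Distribute the portions removed from each block among the first four spare knapsacks of the preceding block, at most $K/4$ portions to each. Let $\mu$ be the size of the last knapsack of that preceding block. Each of the four receives at most $\mu/2$. If there is any portion to distribute, then $\lambda/(2m)\le\mu\le\lambda$. All spare knapsacks that have received items are also called coarse.

**2. Coarse knapsacks.** Let $\Gamma=\{(1-1/K)^j\mid j\in\mathbb Z\}$. Each of the intervals $[(1-1/K)y_i,y_i]$, $[\mu/2,\mu]$, and $[\lambda/2,\lambda]$ meets $\Gamma$. Hence every coarse knapsack can be reduced, without losing items, to a size in $\Gamma\cap[\lambda/(4m),\lambda]$. Write these sizes as $\gamma_1\ge\gamma_2\ge\cdots$, and continue the sequence with zeros.

Split the coarse knapsacks, in this order, into blocks of $K$. In each complete block discard the contents of least utility. The loss is at most $2\tau/K$. The $i$th surviving set comes from a knapsack with number at least $i+\lfloor(i-1)/K\rfloor$; move it to knapsack $i$.

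Put $i_0=0$ and $i_{j+1}=i_j+1+\lfloor i_j/K\rfloor$. If $i_j<i\le i_{j+1}$, then any set now in knapsack $i$ came from a knapsack with number at least $i_{j+1}$. So knapsack $i$ can be reduced to the size $\gamma_{i_{j+1}}$.

Since $i_1=1$ and $i_{j+1}\ge(1+1/K)i_j$, the new sizes are determined by a nonincreasing sequence of $O(K\log(2m))$ numbers. Moreover, $q(b)\le\lambda\le\nu q(b)$ for some $b\in S$. Given $b$, the nonzero terms belong to the set $\Gamma\cap[q(b)/(4m),\nu q(b)]$, which has $O(K\log(Km))$ elements. There are at most $2^{s+s'}$ monotone sequences of length $s$ in a set of $s'$ numbers. Therefore the coarse group has $(Km)^{O(K)}$ possible descriptions.

**3. Fine knapsacks.** A nonempty fine knapsack has utility in $(\tau/(Km),\tau/K]$. Put $H=\lfloor\log_2m\rfloor+1$ and $w_e=2^{-e}\tau/K$ for $0\le e<H$. Let class $e$ consist of the $r_e$ fine knapsacks with utility in $(w_e/2,w_e]$. Then

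$$\sum_er_ew_e\le4\tau,\qquad\sum_ew_e\le2\tau/K.\tag{4}$$

From the knapsacks of class $e$, discard all items of utility at most $w_e/K^2$. The total loss is at most $\sum r_ew_e/K\le4\tau/K$. The remaining sizes belong to the set $\Sigma_e$ of sizes of the items of $S$ with utilities in $(w_e/K^2,w_e]$. This set does not depend on $Q$, and $|\Sigma_e|\le K^3$.

Split class $e$ into $\lceil r_e/K\rceil$ batches of at most $K$ knapsacks, and apply Lemmas 2 and 3 to each batch. A batch loses at most $w_e$, so the total loss is at most $6\tau/K$ by (4). Now every knapsack of class $e$ has utility at most $2w_e$. By (3), it can be reduced to a size in $\Lambda(\Sigma_e,K)$. Put

$$a_e=\Big\lceil\frac{r_eH}{2^eK}\Big\rceil,\qquad g_e=\Big\lceil\frac{2^ea_e}{H}\Big\rceil.$$

Then $Kg_e\ge r_e$, and (4) gives $\sum a_e\le H+(H/\tau)\sum r_ew_e\le5H$.

Consider a nonempty class and put $g=g_e$. Write its sizes as $\beta_1\ge\beta_2\ge\cdots$, continued with zeros. Empty the first $g-1$ knapsacks, and move the contents of knapsack $i+g-1$ to knapsack $i$. Since $i\le g\lceil i/g\rceil\le i+g-1$, knapsack $i$ can be reduced to the size $\beta_{g\lceil i/g\rceil}$. The loss over all classes is at most

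$$\sum_e2w_e\cdot2^ea_e/H\le10\tau/K.$$

Apart from zeros, the class now consists of $g$ copies of each of $\beta_g,\beta_{2g},\dots,\beta_{Kg}$. There are at most $2^{6H}$ vectors $(a_e)$. By (2), the number of possible descriptions of the fine group is at most

$$2^{6H}(2K^4+1)^{2dKH}=(2m)^{O(K\log^2K)}.$$

**4. Leading knapsacks.** Call an item heavy if its utility exceeds $\tau/(Kd)$. The set $S$ has at most $2Kd$ heavy items. Leave them in place, and apply Lemmas 2 and 3 to the other contents of the leading knapsacks. The loss is at most $\tau/K$.

By (3), each leading knapsack can be reduced to the size of its heavy items plus a number in $\Lambda(\Sigma,\nu)$, where $\Sigma$ is the set of all sizes in $S$. A description specifies these numbers and the leading knapsack, if any, of each heavy item. The number of descriptions is at most

$$(3K+1)^{2Kd}(2\nu^2+1)^{6Kd}=(Km)^{O(K\log K)}.$$

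Let $\mathcal P(S)$ consist of the profiles given by all triples of descriptions. Here nonpositive sizes are deleted, and profiles with more than $m$ members are omitted. The descriptions can be enumerated without knowing $Q$. The three groups use different knapsacks, and sizes were only reduced, so the profile constructed above satisfies $P\preceq Q$. The total loss is at most $(10+2+4+6+10+1)\tau/K=33\tau/K$.

The proof of Theorem 1 is complete. □

## 4. CONSTRUCTION OF THE ORDERINGS

### 4.1. Scheme of the Proof of the Main Result

A *scale* is a number $\tau=2^j$, $j\in\mathbb Z$. For each scale we construct a family of plans. They provide for the valuable items whenever $\tau\le\mathrm{Opt}(Q)<2\tau$, and the other items can then be placed by efficiency. The number of scales is not bounded in terms of $m$ and $\varepsilon$. We therefore combine plans of widely separated scales into one ordering, while keeping the remaining items almost in order of efficiency.

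Let $f(C)$ be the optimum for one knapsack of size $C$ when only items of size at most $C$ are allowed, but these items are divisible. Some optimal solution has at most one fractional item [12], so $f(C)\le2\,\mathrm{Opt}(\{C\})$. Put

$$B_\tau=\{b\in B\mid f(q(b))<4\tau\}.$$

These sets increase with $\tau$, and $v(b)<4\tau$ for $b\in B_\tau$. Thus $B_\tau=\varnothing$ if $4\tau\le\min_bv(b)$. Also, $B_\tau=B$ if $\tau>v(B)$. The estimate for $f$ shows that

$$\text{if }\mathrm{Opt}(Q)<2\tau,\text{ then no item outside }B_\tau\text{ fits in a knapsack of }Q.\tag{5}$$

An item $b\in B_\tau$ is called *$\tau$-major* if $v(b)>\tau/(Km)$.

### 4.2. Plans for One Scale

**Lemma 4.** *For each scale $\tau$ there is a family of at most $N=(Km)^{O(K\log^2K)}$ plans, each consisting of $\tau$-major items of total utility at most $2\tau$, with the following property. Let $|Q|\le m$ and $\mathrm{Opt}(Q)<2\tau$, and let a set $X$ of $\tau$-major items admit a placement in $Q$. Then some plan $T$ of the family fits $Q$ and satisfies*

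$$q(T)\le q(X),\qquad v(T)\ge v(X)-40\tau/K.\tag{6}$$

*For fixed $K$, the family can be constructed in time polynomial in $m$ and the length of the input.*

*Proof.* Put $u_j=(1+1/K)^{j-1}\tau/(Km)$. The $\tau$-major items fall into $J=O(K\log(Km))$ classes with utilities in $(u_j,u_{j+1}]$. Number the items of each class in nondecreasing order of size. Let $X$ contain $n_j$ items of class $j$, and put

$$a_j=\Big\lfloor\frac{n_ju_jKJ}{\tau}\Big\rfloor,\qquad n'_j=\Big\lceil\frac{a_j\tau}{KJu_j}\Big\rceil,\qquad g_j=\Big\lceil\frac{n'_j}{K}\Big\rceil.$$

Then $n'_j\le n_j$ and $\sum(n_j-n'_j)u_j\le\tau/K$. Since $\sum a_j\le2KJ$, the number of possible vectors $(a_j)$ is at most $\binom{2KJ+J}{J}=(Km)^{O(K\log K)}$.

The vector $(a_j)$ determines a set $S$ with enlarged sizes $\hat q\ge q$. From each class with $n'_j>0$, take the first $n'_j-g_j+1$ items. Give the $i$th of them the size of item number $g_j\lceil i/g_j\rceil$ of that class.

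This size does not exceed that of the $(i+g_j-1)$th smallest item of class $j$ in $X$. Hence $S$, with sizes $\hat q$, can be substituted for $X$ in the placement. In particular, $q(S)\le q(X)$ and $v(S)\le\mathrm{Opt}(Q)<2\tau$. Since $g_j-1\le n'_j/K$,

$$v(S)\ge\Big(1-\frac1K\Big)\sum_jn'_ju_j\ge\Big(1-\frac1K\Big)^2v(X)-\frac\tau K\ge v(X)-\frac{5\tau}K.$$

Each class has at most $K$ enlarged sizes. An interval $(w/K^2,w]$ meets at most $2+2(K+1)\ln K\le K^2$ classes. So $S$, with sizes $\hat q$, is regular.

Enumerate all vectors $(a_j)$ with $\sum a_j\le2KJ$ for which $S$ is defined and regular, and all $P\in\mathcal P(S)$. By [2], for fixed $K$, a $(1-1/K)$-approximate solution of any instance of MKP can be found in polynomial time. Apply this algorithm to $S$, $\hat q$, and $P$. Take the nonempty contents of the knapsacks, sorted by their true sizes, as a plan.

For the vector obtained from $X$ and the profile provided by Theorem 1, this plan fits $Q$. It is contained in $S$ and has utility at least $v(S)-35\tau/K$, which gives (6). □

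### 4.3. Combining the Scales

Put $p=\lceil\log_2(10K^2m^2)\rceil$. The scales split into $p$ *series* $\{2^{s+pj}\mid j\in\mathbb Z\}$, where $0\le s<p$.

**Lemma 5.** *For every scale $\tau\le v(B)$ of one series, let $T(\tau)$ be a plan of $\tau$-major items with utility at most $2\tau$. Then there is an ordering $\pi$ of $B$ such that, for each of these scales,*

(i) *the restriction of $\pi$ to $B_\tau$ starts with $T(\tau)$;*

(ii) *the items of $B_\tau\setminus T(\tau)$ follow in nonincreasing order of $w(b)/q(b)$, for some function $w\ge0$, depending on $\tau$, with*

$$\sum_{b\in B_\tau\setminus T(\tau)}|w(b)-v(b)|\le\frac{\tau}{Km}.\tag{7}$$

*Proof.* Let $T(\tau)$ be empty for $\tau>v(B)$. Going up the series, we construct an ordering $\pi_\tau$ of $B_\tau$ and a function $w_\tau\ge0$ such that $w_\tau/q$ does not increase along $\pi_\tau$ and

$$\sum_{b\in B_\tau}|w_\tau(b)-v(b)|\le10Km\tau.\tag{8}$$

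There is nothing to construct while $B_\tau$ is empty. Otherwise put $\sigma=2^{-p}\tau$ and $T=T(\tau)$. The items of $T$ have utilities greater than $\tau/(Km)\ge4\sigma$, so $T\cap B_\sigma=\varnothing$.

Define $w$ on $B_\tau\setminus T$ as $w_\sigma$ on $B_\sigma$ and as $v$ elsewhere. Then (7) follows from (8) for $\sigma$. Insert the items of $B_\tau\setminus(B_\sigma\cup T)$ into $\pi_\sigma$ so that $w/q$ does not increase, and put $T$ in front. The resulting ordering $\pi_\tau$ satisfies (i) and (ii), and its restriction to $B_\sigma$ is $\pi_\sigma$.

It remains to define $w_\tau$. Let $C$ be the largest size in $B_\tau$, and put $\kappa=4\tau/C$. Set

$$w_\tau(b)=\kappa q(b)\quad\text{for }b\in T,\qquad w_\tau(b)=\min\{w(b),\kappa q(b)\}\quad\text{for }b\notin T.$$

Then $w_\tau/q$ does not increase along $\pi_\tau$. To check (8), consider three kinds of items.

1. The plan $T$ has at most $2Km$ items. For each of them, both $w_\tau(b)$ and $v(b)$ lie in $[0,4\tau]$. They contribute at most $8Km\tau$.

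2. If $b\notin T$ and $v(b)\le\kappa q(b)$, then $|w_\tau(b)-v(b)|\le|w(b)-v(b)|$. By (7), these items contribute at most $\tau$.

3. If $b\notin T$ and $v(b)>\kappa q(b)$, then $|w_\tau(b)-v(b)|\le v(b)$. These items have total size less than $C$, since otherwise $f(C)>4\tau$. So their total utility is at most $f(C)<4\tau$.

This proves (8). The required ordering is $\pi_\tau$ for the first $\tau>v(B)$ in the series. □

### 4.4. The Main Result

**Algorithm ORD**

Input: a set $B$, numbers $m$ and $\varepsilon$;

Output: a family $\Pi$ of orderings of $B$;

Begin

  $K:=4\lceil11/\varepsilon\rceil$; $\Pi:=\varnothing$;

  **for** each scale $\tau\le v(B)$ with $B_\tau\ne\varnothing$ **do** construct the plans $T^1(\tau),\dots,T^N(\tau)$ of Lemma 4; {all missing plans are taken to be empty}

  **for** each series and each $i\le N$ **do** apply Lemma 5 to the plans $T^i(\tau)$ of this series, and add the resulting ordering to $\Pi$

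End.

**Theorem 2.** *For $m\ge1$ and $0<\varepsilon\le1/2$, Algorithm ORD constructs a family satisfying* (1). *Consequently,*

$$k(m,\varepsilon)\le(m/\varepsilon)^{O(\varepsilon^{-1}\log^2(1/\varepsilon))}.$$

*For fixed $\varepsilon$, the running time is polynomial in $m$ and the length of the input.*

*Proof.* The family has at most $pN$ members. The number of scales processed is polynomial in the length of the input. It remains to prove (1).

Let $|Q|\le m$ and $\mathrm{Opt}(Q)>0$, and take the scale with $\tau\le\mathrm{Opt}(Q)<2\tau$. By (5), the items outside $B_\tau$ play no role. Split the items of an optimal placement into the set $X$ of $\tau$-major items and the set $Z$ of the others. Take the plan $T$ given by Lemma 4 for $X$, and the ordering $\pi\in\Pi$ built from it. By Lemmas 1 and 5, Algorithm GI first places all of $T$.

We claim that it then gains at least $v(Z)-3\tau/K$. This is clear if it places all of $Z$. Otherwise let $b$ be the first rejected item of $Z$, and let $W$ be the set of items placed after $T$ and before $b$. When $b$ is rejected, every knapsack has free space less than $q(b)$. The total size of the knapsacks is at least $q(X)+q(Z)\ge q(T)+q(Z)$. Hence $q(W)\ge q(Z)-mq(b)$.

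Let $w$ be the function from Lemma 5. The ratio $w/q$ is at least $w(b)/q(b)$ on $W$, and at most $w(b)/q(b)$ on $Z\setminus W$. Also, $w(b)\le2\tau/(Km)$ by (7). Therefore

$$w(W)-w(Z)\ge\frac{w(b)}{q(b)}\big(q(W)-q(Z)\big)\ge-mw(b)\ge-\frac{2\tau}K.$$

Another application of (7) gives $v(W)\ge v(Z)-3\tau/K$, as claimed. Together with (6), this yields

$$G(\pi,Q)\ge\mathrm{Opt}(Q)-43\tau/K\ge(1-\varepsilon)\,\mathrm{Opt}(Q).$$

Theorem 2 is proved. □

For one knapsack of unknown size, which is the setting of [4], far fewer orderings suffice.

**Corollary 1.** *If $0<\varepsilon\le1/2$, then $k(1,\varepsilon)=O(\varepsilon^{-1}\log(1/\varepsilon))$.*

*Proof.* For $j=0,\dots,2K$, take a set of $\tau$-major items of least size among those with utility at least $j\tau/K$. Keep it as a plan if it exists and its utility is at most $2\tau$. These plans have the property in Lemma 4: the set with $j=\lfloor Kv(X)/\tau\rfloor$ has size at most $q(X)$, so it fits, is kept, and satisfies (6). Thus we may take $N=2K+1$, while $p=O(\log K)$. □

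## 5. LOWER BOUNDS

Call a placement *greedy for $\pi$* if it is obtained by scanning the items in the order $\pi$ and rejecting an item only when no knapsack has room for it. The choice among the knapsacks with room is arbitrary and may depend on the whole problem. A family $\Pi$ *guarantees the ratio $\rho$* if, for every $Q$ with $|Q|\le m$, some placement that is greedy for some $\pi\in\Pi$ has utility at least $\rho\,\mathrm{Opt}(Q)$. Every family satisfying (1) guarantees the ratio $1-\varepsilon$.

We will choose $Q$ at random. If every ordering succeeds with probability at most $\alpha$, then at least $1/\alpha$ orderings are needed. We use Hoeffding's inequality [13]: a sum of $s$ independent variables, each confined to an interval of length $a$, exceeds its mean by at least $x>0$ with probability at most $\exp(-2x^2/(sa^2))$.

### 5.1. Construction of the Items

Let $t\ge4$ and $L\ge1$ be integers. Let $U$ be a finite set of positive integers with maximum $u^*$, and put $\eta=3^{-u^*}t^{-L}/20$. For $1\le\ell\le L$ and $u\in U$, the set $B$ contains $2m$ items of *type* $(\ell,u)$, with

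$$q=t^{-\ell}(1+3^u\eta),\qquad v=t^{-2\ell}u.$$

We call $\ell$ the *level* and $u$ the *index*. A *double knapsack* of type $(\ell,u)$ is twice as large as an item of this type. A *single knapsack* of level $\ell$ has the size of an item of type $(\ell,u^*)$.

**Lemma 6.** *A knapsack of level $\ell$ has the following properties.*

(i) *It cannot hold an item of level less than $\ell$.*

(ii) *It holds at most one item of level $\ell$ if it is single, and at most two if it is double. If a double knapsack of type $(\ell,u)$ holds two such items, then both have index at most $u$, and it holds nothing else.*

(iii) *Its items of levels greater than $\ell$ have total utility at most $2.1u^*t^{-2\ell-1}$. If it holds an item of level $\ell$, the factor $2.1$ can be replaced by $1.1$.*

*Proof.* The size of the knapsack is at most $2.1t^{-\ell}$, and less than $2t^{-\ell}$ if it is single. This gives (i) and the first part of (ii). Two items with indices $x$ and $x'$ fit together only if $3^x+3^{x'}\le2\cdot3^u$, which forces $x,x'\le u$. The space left is then less than $t^{-L}$, which is too small for any item. Finally, (iii) holds because the items of levels greater than $\ell$ have efficiency at most $u^*t^{-\ell-1}$. □

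### 5.2. Ratios Close to One

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. For $0<\varepsilon\le1/320$ and $m\ge1/\varepsilon$, there is a set of items for which every family guaranteeing the ratio $1-\varepsilon$ has at least $(\varepsilon m)^{c/\varepsilon}$ orderings.*

*Proof.* Put

$$h=\Big\lfloor\frac1{320\varepsilon}\Big\rfloor,\qquad t=4,\qquad U=\{8h+1,\dots,10h\},\qquad L=\Big\lfloor\log_{16}\frac m{2h}\Big\rfloor.$$

For $1\le\ell\le L$ and $1\le j\le h$, choose $u_{\ell j}\in\{8h+2j-1,8h+2j\}$ uniformly and independently. Let $Q$ contain $16^\ell$ double knapsacks of type $(\ell,u_{\ell j})$ for every $\ell$ and $j$. Then $|Q|\le m$. Filling each knapsack with two items of its own type gives a utility $V\le20h^2L$.

The *deficit* of a knapsack of type $(\ell,u)$ in a placement is $2u\cdot16^{-\ell}$ minus the utility of its contents. Give each item of level $\ell$ the *weight* $16^{-\ell}$. We need two facts:

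(a) the deficit of a knapsack is at least the total weight of its items whose type differs from its own;

(b) a knapsack of level $\ell$ holding an item of another level has deficit at least $3h\cdot16^{-\ell}$.

If the knapsack holds two items of level $\ell$, both facts follow from Lemma 6(ii). Otherwise, by Lemma 6(iii), its utility is less than $13h\cdot16^{-\ell}$. Its deficit then exceeds $3h\cdot16^{-\ell}$. Its contents weigh less than $2\cdot16^{-\ell}$, since every index exceeds $8h$. This proves (a) and (b).

Fix $\pi$, and let $F_\ell$ consist of the first $h16^\ell/2$ items of level $\ell$. Let $Y_{\ell j}$ be the minimum of 2 and the total weight of the items of type $(\ell,u_{\ell j})$ in $F_\ell$. Put $Y_\ell=\sum_jY_{\ell j}$ and $Y=\sum_\ell Y_\ell$.

The variables $Y_{\ell j}\in[0,2]$ are independent. Each $F_\ell$ has weight $h/2$, and each type is chosen with probability $1/2$, so $\mathbb EY\le hL/4$. By Hoeffding's inequality,

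$$\Pr(Y\ge3hL/8)\le e^{-hL/128}.\tag{9}$$

Consider any placement greedy for $\pi$, and let $\Delta$ be its total deficit. Let $I$ be the set of levels for which all of $F_\ell$ is placed. The items of $F_\ell$ lying in knapsacks of their own type weigh at most $Y_\ell$. Hence (a) gives

$$\Delta\ge\sum_{\ell\in I}(h/2-Y_\ell).$$

If $\ell\notin I$, then some item of $F_\ell$ is rejected. At that moment all $h16^\ell$ knapsacks of level $\ell$ are nonempty, and fewer than half of them hold items of level $\ell$. Applying (b) to the others, we obtain

$$\Delta\ge\sum_{\ell\notin I}3h^2/2\ge\sum_{\ell\notin I}(h/2-Y_\ell).$$

Thus $2\Delta\ge hL/2-Y$. If $Y<3hL/8$, then $\Delta>hL/16\ge\varepsilon V$, and the utility $V-\Delta$ is less than $(1-\varepsilon)\,\mathrm{Opt}(Q)$. By (9), at least $e^{hL/128}$ orderings are needed. It remains to note that $h\ge1/(640\varepsilon)$ and $L\ge\log_{16}(\varepsilon m)$.

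The proof of Theorem 3 is complete. □

Theorems 2 and 3 immediately give the estimate stated in the Introduction.

**Corollary 2.** *There are absolute constants $c_1,c_2>0$ such that, for $0<\varepsilon\le1/320$ and $m\ge\varepsilon^{-2}$,*

$$\frac{c_1}{\varepsilon}\le\frac{\log k(m,\varepsilon)}{\log m}\le\frac{c_2\log^2(1/\varepsilon)}{\varepsilon}.$$

### 5.3. Ratios Attainable with Few Orderings

**Theorem 4.** *Let $1/(2-\ln2)<\rho\le1$. There is $c(\rho)>0$ such that, for all sufficiently large $m$, some set of items requires at least $m^{c(\rho)}$ orderings to guarantee the ratio $\rho$.*

*Proof.* Put $U=\{h,\dots,2h\}$ and $\theta=\sum_{u=h}^{2h-1}1/u$. Then $\theta\le1$, and $\theta\to\ln2$ as $h\to\infty$. Fix $h$ and $t$ so large that

$$2+17/t<2\rho(2-\theta),\tag{10}$$

and put $L=\lfloor\log_{t^2}(m/2)\rfloor$.

Level $\ell$ of $Q$ consists of $t^{2\ell}$ identical knapsacks, chosen independently for different levels. They are double of type $(\ell,u)$ with probability $1/u$ for each $h\le u<2h$, and single with probability $1-\theta$. Then $|Q|\le m$. Put $V_\ell=2u$ in the first case and $V_\ell=2h$ in the second. We have $\mathrm{Opt}(Q)\ge\sum V_\ell$ and $\mathbb EV_\ell=2h(2-\theta)$.

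Fix $\pi$, and let $F_\ell$ consist of the first $t^{2\ell}$ items of level $\ell$. An item of $F_\ell$ with index $x$ receives the *credit* $x+u$ if the knapsacks of this level are double with $u\ge x$, and the credit $x$ otherwise. Its expected credit is $x+(2h-x)=2h$. So the average credit $Y_\ell$ over $F_\ell$ has mean $2h$.

We claim that, in every greedy placement, the knapsacks of level $\ell$ have total utility at most $Y_\ell+17h/t$. By Lemma 6(iii), the items of other levels contribute at most $5h/t$. For the rest of this estimate, count only items of level $\ell$ and measure utility in units of $t^{-2\ell}$. Each knapsack of the level then has utility at most $V_\ell\le4h$.

A knapsack with exactly one item of $F_\ell$ has utility at most the credit of that item. A knapsack with two items of $F_\ell$ has utility equal to the sum of their credits minus $V_\ell$. The level has exactly $|F_\ell|$ knapsacks. Hence those with no item of $F_\ell$ can be matched one-to-one with the following objects.

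1. *The knapsacks of the level with two items of $F_\ell$.* The unused credit $V_\ell$ covers the matched knapsack.

2. *The rejected items of $F_\ell$.* When such an item was rejected, the matched knapsack held no item of level $\ell$ and had no room for this one. Later it can receive at most one item of level $\ell$, and only with a smaller index. So the credit of the rejected item covers it.

3. *The items of $F_\ell$ placed in knapsacks of levels less than $\ell$.* These knapsacks have total size at most $3t^{\ell-1}$, so there are at most $3t^{2\ell-1}$ such items. In the original units, the matched knapsacks contribute at most $12h/t$.

This proves the claim. Therefore $\pi$ can succeed only if

$$\sum_{\ell=1}^L\big(Y_\ell+17h/t-\rho V_\ell\big)\ge0.$$

The summands are independent and lie in intervals of length $8h$. By (10), they have a common negative mean that does not depend on $m$ or $\pi$. Hoeffding's inequality bounds the probability of success by $e^{-c'L}$, where $c'>0$ depends only on $\rho$. Since $L$ grows in proportion to $\log m$, Theorem 4 is proved. □

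## CONCLUSION

Lexicographic packings form an approximation scheme for MKP even when the orderings of the items are fixed before the sizes of the knapsacks are known. For each fixed ratio strictly between $1/(2-\ln2)$ and 1, the necessary number of orderings lies between two positive powers of $m$ for all large $m$. For $\varepsilon\le1/320$ and $m\ge\varepsilon^{-2}$, the exponent is determined up to a factor $O(\log^2(1/\varepsilon))$. The construction does not improve the running time of [3] for a single problem with known knapsacks.

Two questions remain open. One is whether the logarithmic factor in the exponent can be removed. The other is the supremum of the ratios attainable with a number of orderings independent of $m$. By [1] and Theorem 4, it lies between $0.5$ and $1/(2-\ln2)$.

## REFERENCES

1. A. B. Khutoretskii, S. V. Bredikhin, and A. A. Zamyatin, "A Lexicographic 0.5-Approximation Algorithm for the Multiple Knapsack Problem," J. Appl. Indust. Math. **12** (2) (2018).
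2. C. Chekuri and S. Khanna, "A Polynomial Time Approximation Scheme for the Multiple Knapsack Problem," SIAM J. Comput. **35** (3), 713–728 (2005).
3. K. Jansen, *A Fast Approximation Scheme for the Multiple Knapsack Problem*, Bericht Nr. 0916 (Christian-Albrechts-Universität, Kiel, 2010).
4. Y. Disser, M. Klimm, N. Megow, and S. Stiller, "Packing a Knapsack of Unknown Capacity," SIAM J. Discrete Math. **31** (3), 1477–1497 (2017); arXiv:1307.2806.
5. G. A. Hanasusanto, D. Kuhn, and W. Wiesemann, "$K$-Adaptability in Two-Stage Robust Binary Programming," Oper. Res. **63** (4), 877–891 (2015).
6. A. Borodin, J. Boyar, K. S. Larsen, and D. Pankratov, "Advice Complexity of Priority Algorithms," arXiv:1806.06223 (2018).
7. W. Fernandez de la Vega and G. S. Lueker, "Bin Packing Can Be Solved within $1+\varepsilon$ in Linear Time," Combinatorica **1** (4), 349–355 (1981).
8. Y. Fairstein, A. Kulik, J. Naor, D. Raz, and H. Shachnai, "An Almost Optimal Approximation Algorithm for Monotone Submodular Multiple Knapsack," arXiv:2004.12224 (2020).
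9. F. Eisenbrand and G. Shmonin, "Carathéodory Bounds for Integer Cones," Oper. Res. Lett. **34** (5), 564–568 (2006).
10. K. Jansen, K.-M. Klein, and J. Verschae, "Closing the Gap for Makespan Scheduling via Sparsification Techniques," Math. Oper. Res. **45** (4), 1371–1392 (2020).
11. L. E. Dubins and E. H. Spanier, "How to Cut a Cake Fairly," Amer. Math. Monthly **68** (1), 1–17 (1961).
12. G. B. Dantzig, "Discrete-Variable Extremum Problems," Oper. Res. **5** (2), 266–277 (1957).
13. W. Hoeffding, "Probability Inequalities for Sums of Bounded Random Variables," J. Amer. Statist. Assoc. **58** (301), 13–30 (1963).
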